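# A Fourth-Root Law for the Largest Benefit of Auxiliary Learning with Trained Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks can lower the error of a network on its main task. The existing teacher-student analysis of this effect holds the readout weights fixed. We determine how large the effect can be when they are trained. We study two-layer ReLU networks with $K$ hidden units, an orthonormal teacher of the same width, Gaussian inputs and noisy labels, under online SGD with a constant learning rate. Our results hold in the large-input limit at long times, for runs that converge to the teacher up to rescaling. We prove that runs started near the teacher with a small learning rate do so. One auxiliary task with the same norm, noise and weight as the main task can divide the main error by $(K-1)^{1/4}/2$. This order is optimal: for auxiliary tasks of total relative signal-to-noise ratio $S$, the largest gain over all teachers and all constant loss weights is $1+(KS(1+S))^{1/4}$, up to absolute constants. We also show that no constant weighting achieves less than $\sqrt2-1$ times the error of inverse-variance weighting, and that this constant is sharp.

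## 1 Introduction

A network is often trained on tasks whose outputs will never be used, in the hope of improving the one task that matters. It is natural to ask how much can be gained in this way.

Milanesio, Ingrosso and Osella (2026) studied this question for online SGD in a teacher-student model, and found a modest effect. For a linear network with one auxiliary task of equal norm and noise, their formula at small learning rate lowers the error by at most 17%. For every activation, equal weights on the two tasks give no gain. They also observe that the best auxiliary weight is less than half the main one, and prove this when the two task matrices commute. Their equations of motion allow the readouts to be trained, but these results assume that the readouts are frozen. They leave trained readouts as future work.

We treat trained readouts for ReLU and the other nonlinear positively homogeneous activations. Like them, we consider only runs that converge to the teacher. In the large-input limit at long times, the gain from a single auxiliary task is then unbounded, even if that task is orthogonal to the main one. We construct teachers on which the gain is of order $K^{1/4}$, and prove a lower bound on the error showing that no auxiliary tasks of the same total strength, with any constant weights, exceed this order. We also find the exact factor by which tuning the weights can improve on inverse-variance weighting.

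The mechanism differs from the frozen case. Label noise makes each hidden unit grow, which lowers its effective learning rate. A unit that matters little to the main task grows slowly and stays noisy. An auxiliary task that relies on that unit quiets it.

### 1.1 Previous literature

**Auxiliary learning.** The benefit of shared representations goes back to Caruana (1997) and Baxter (2000), and inverse-variance loss weights were popularized by Kendall et al. (2018). Liu et al. (2026) derive optimal task weights for least squares and error bounds for narrow linear networks. Lippl and Lindsey (2024) obtain a group norm of the readouts as the inductive bias of regularized multi-task ReLU networks. A similar norm appears below, produced by noise. The closest work is Milanesio et al. (2026), whose model and equations we use.

**Teacher-student.** The order-parameter description of online learning is due to Biehl and Schwarze (1995) and Saad and Solla (1995). Rigorous versions were given by Goldt et al. (2019) and Ben Arous et al. (2022). Goldt et al. study trained readouts for a single task, analytically for sigmoids and experimentally for ReLU. They note that unbalanced layers rescale the learning rate.

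**Rescaling symmetry.** Gradient flow conserves the balance between homogeneous layers (Du et al., 2018), and noise breaks this conservation (Blanc et al., 2020; Ziyin et al., 2023; Pashakhanloo and Zavatone-Veth, 2026). Growing norms are known to act as an AdaGrad-like schedule (Wu et al., 2018; Arora et al., 2019). Collins-Woodfin et al. (2024) show that the AdaGrad-Norm rate decays as the inverse square root of time under label noise. We borrow this mechanism. Our contribution is to determine what it does to the interaction between tasks.

**Fluctuation-dissipation.** Mandt et al. (2016) describe the fluctuations of SGD by a Lyapunov equation, and consider preconditioning by the inverse square root of the diagonal of the noise covariance. A preconditioner of this form arises here from the dynamics.

## 2 Auxiliary learning with trained readouts

### 2.1 Problem setup

Inputs are $x\sim\mathcal N(0,I_N)$. Task $a=0$ is the main task and $a=1,\dots,m$ are auxiliary. The student and teacher outputs are

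$$y_a=b_a\cdot g(h),\quad h=\frac{Wx}{\sqrt N},\qquad y_a^*=t_a\cdot g(h^*),\quad h^*=\frac{W^*x}{\sqrt N},$$

with $b_a,t_a\in\mathbb R^K$ and $W^*W^{*T}/N=I$. We write $v=t_0$ and $u=t_1$, and assume that no entry of $v$ is zero. The generalization errors are $\epsilon_a=\mathbb E\Delta_a^2$, where $\Delta_a=y_a-y_a^*$.

The activation $g\not\equiv0$ has slope $\gamma_+$ on $(0,\infty)$, slope $\gamma_-$ on $(-\infty,0)$, and $g(0)=0$. For a standard normal $z$, define

$$J=\mathbb E\,g'(z)^2,\qquad \nu=\operatorname{Var}g'(z)/J.$$

Thus $\nu=0$ for linear $g$, $\nu=1/2$ for ReLU, and $\nu=1$ for the absolute value.

Each step draws a fresh input and independent standard normals $z_a$, and updates

$$W\leftarrow W-\mu\nabla_W\mathcal L,\qquad b_a\leftarrow b_a-\frac\mu N\nabla_{b_a}\mathcal L,\qquad \mathcal L=\frac12\sum_a\lambda_a(\Delta_a-\sigma_az_a)^2. \tag{1}$$

The learning rate $\mu$, weights $\lambda_a$ and noise levels $\sigma_a$ are positive constants. For $m=1$ and equal noise, this is the algorithm of Milanesio et al., with $(\alpha,\beta)=(\lambda_0,\lambda_1)$.

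### 2.2 The large-input limit

Let $Q=WW^T/N$ and $R=WW^{*T}/N$, and let $\tau$ be the number of steps divided by $N$. With $\psi_i=g'(h_i)\sum_a\lambda_ab_{ai}\Delta_a$, the equations of motion of Milanesio et al. take the form

$$\dot R=-\mu\,\mathbb E[\psi h^{*T}],\qquad \dot Q=-\mu\,\mathbb E[\psi h^T+h\psi^T]+\mu^2\mathcal N,\qquad \dot b_a=-\mu\lambda_a\mathbb E[\Delta_ag(h)], \tag{2}$$

$$\mathcal N_{ik}=\mathbb E[\psi_i\psi_k]+\sum_a\lambda_a^2\sigma_a^2\,b_{ai}b_{ak}\,\mathbb E[g'(h_i)g'(h_k)].$$

Here $(h,h^*)$ is centered Gaussian with covariance blocks $Q,R,I$. Solutions are required to satisfy $Z:=Q-RR^T\succeq0$. We do not need them to be unique.

Scaling a row of $W$ up and its readouts down leaves all outputs unchanged. We measure the distance to the teacher modulo this symmetry. When $s_i:=R_{ii}>0$, set

$$r_{in}=\frac{R_{in}}{s_i}\ (n\ne i),\qquad d_{ai}=s_ib_{ai}-t_{ai},\qquad \Omega_{ik}=\frac{Z_{ik}}{s_is_k},\qquad \delta^2=|r|^2+|d|^2+\operatorname{tr}\Omega .$$

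A solution is *well-converging* if, after relabeling the student units, $s_i>0$ eventually and $\delta\to0$.

Since $zg'(z)=g(z)$, Equation 2 gives

$$\frac{d}{d\tau}\Big(Q_{ii}-\sum_ab_{ai}^2\Big)=\mu^2\mathcal N_{ii}. \tag{3}$$

The right side is positive whenever unit $i$ is nonzero and has a nonzero readout. Hence there is no stationary state near the teacher, and the frozen-readout analysis does not apply.

## 3 Results

We compare the main error with the error $\epsilon_{\rm alone}$ of a run without auxiliary tasks. When both runs are well-converging, we write

$$\mathcal R=\lim_{\tau\to\infty}\frac{\epsilon_0(\tau)}{\epsilon_{\rm alone}(\tau)},$$

and call $1/\mathcal R$ the gain. The formulas in Sections 3.1 and 3.2 follow from the theorems in Section 3.3.

### 3.1 Linear model

Consider one linear hidden unit and one auxiliary task, with $|u|=|v|$, equal noise $\sigma$ and $\alpha=1$. Then

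$$\epsilon_{\rm alone}\sim\frac{\sigma|v|}{\sqrt{8\tau}},\qquad \mathcal R=\frac{\sqrt{1+\beta^2}}{1+\beta}.$$

With frozen readouts the ratio is $(1+\beta^2)/(1+\beta)$, so the auxiliary task is useless at $\beta=1$ and harmful beyond. With trained readouts every $\beta>0$ helps, and $\beta=1$ is best. Neither expression above involves $\mu$, so the gain cannot be reproduced by choosing a different constant learning rate.

### 3.2 Nonlinear activation functions

For ReLU the baseline is $\epsilon_{\rm alone}\sim\sigma_0\|v\|_1/(4\sqrt\tau)$. Each of the three observations of Milanesio et al. has a counterpart, stated here for ReLU and equal noise $\sigma$.

**Observation 1.** *Equal weights give $\mathcal R<1$ whenever some auxiliary readout is nonzero. Moreover, let $n=K-1\ge1$ and*

$$v=(1,n^{-3/4},\dots,n^{-3/4}),\qquad u=\frac{|v|}{\sqrt n}\,(0,1,-1,1,-1,\dots). \tag{4}$$

*Then $|u|=|v|$, the readouts are orthogonal for odd $K$, and equal weights give $\mathcal R\le2(K-1)^{-1/4}$.*

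**Observation 2.** *The errors obey the sum rule*

$$\sum_a\lambda_a\epsilon_a\sim\frac{\sigma}{4\sqrt\tau}\sum_i\Big(\sum_a\lambda_a^2t_{ai}^2\Big)^{1/2}.$$

**Observation 3.** *With $\alpha=1$ and $|u|=|v|$, the optimal auxiliary weight can be arbitrarily large.*

### 3.3 A general analytic theory

Define

$$P_a=\nu\operatorname{diag}(t_{ai}^2)+(1-\nu)\,t_at_a^T,\qquad H=\sum_a\lambda_aP_a,\qquad \Sigma=\sum_a\lambda_a^2\sigma_a^2P_a,$$

together with $\omega_i=\sqrt{\Sigma_{ii}}$ and $D=\operatorname{diag}(1/\omega_i)$. If $\nu>0$ or $K=1$, then $H$ and $\Sigma$ are positive definite. The equation

$$DHX+XHD=2D\Sigma D \tag{5}$$

then has a unique solution, and this solution is positive definite. Put $\mathcal E_a=\operatorname{tr}(P_aX)$.

**Theorem 1 (error law).** *Assume $\nu>0$ or $K=1$.*

*(i) For every $\mu>0$, every well-converging solution of Equation 2 satisfies $\sqrt{8\tau/J}\,\epsilon_a(\tau)\to\mathcal E_a$.*

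*(ii) For every $L\ge1$ there are $\mu_0,\delta_0>0$, depending also on $g$ and on the $t_a,\lambda_a,\sigma_a$, with the following property. If $\mu\le\mu_0$, $\delta(0)\le\delta_0$ and all $s_i(0)\in[1/L,L]$, then every solution is well-converging.*

*(iii) If SGD starts from order parameters that converge to a point as in (ii), then for every $\eta>0$,*

$$\lim_{\tau\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\big|\sqrt{8\tau/J}\,\epsilon_a^{\rm SGD}(\lfloor N\tau\rfloor)-\mathcal E_a\big|>\eta\Big)=0.$$

The proof is in Appendix A. For $m=0$, Equation 5 is solved by $X=\operatorname{diag}(\sigma_0/|v_i|)$, so the baseline coefficient is $\sigma_0\|v\|_1$. Therefore $\mathcal R=\mathcal E_0/(\sigma_0\|v\|_1)$.

We now ask how small this ratio can be. Pool the auxiliary tasks into one profile $\bar u$, and define their *strength* $S$ and a function $\Phi$ by

$$\bar u_i^2=\sum_{a\ge1}\frac{\sigma_0^2}{\sigma_a^2}\,t_{ai}^2,\qquad S=\frac{|\bar u|^2}{|v|^2},\qquad \Phi=\sum_i\frac{v_i^2}{\sqrt{v_i^2+\bar u_i^2}}.$$

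For $m$ auxiliary tasks with the same norm and noise as the main task, $S=m$.

**Theorem 2 (limit of weighting).** *Let $\nu>0$. The inverse-variance weights $\lambda_a=\sigma_a^{-2}$ give $\mathcal E_0=\sigma_0\Phi$. Every choice of weights gives*

$$\mathcal E_0\ge c_\nu\,\sigma_0\Phi,\qquad c_\nu=\frac{2\nu^{3/2}}{1+\sqrt\nu}.$$

*For each $\nu\in(0,1]$, no larger constant is valid for all widths and all numbers of tasks. For ReLU, $c_\nu=\sqrt2-1$.*

The proof is in Appendix B. Up to the factor $c_\nu$, only the magnitudes of the readouts matter. Their signs, and hence their correlation, affect only the constant.

**Theorem 3 (limit of the gain).** *Let $\nu>0$, $K\ge2$, $S>0$ and $\Xi=(KS(1+S))^{1/4}$. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all numbers of tasks, noise levels, teacher readouts of strength $S$, and weights. Then*

$$\frac{c_\nu}{1+\Xi}\le\mathcal R^*\le\frac5{1+\Xi}.$$

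*The upper bound is achieved by one auxiliary task with $|u|=|v|$ and inverse-variance weights. For fixed $S\ge1$ and $K\to\infty$, the infimum over teachers with inverse-variance weights is*

$$(1+o(1))\sqrt{\frac8{1+S}}\;K^{-1/4}. \tag{6}$$

Since $c_1=1$, Equation 6 is also the asymptotic value of $\mathcal R^*$ for the absolute-value activation. For $S\le1$, Theorem 3 says that an unbounded gain is possible exactly when $KS\to\infty$. Thus the auxiliary labels may have almost $K$ times the noise variance of the main labels and still help substantially.

For a prescribed main task and $S\ge1$, the best auxiliary task replaces an $\ell^1$ norm by an $\ell^{4/3}$ norm.

**Proposition 4.** *Let $\nu>0$ and fix $v$. Over all weights and all auxiliary tasks of strength $S>0$,*

$$c_\nu\frac{\|v\|_{4/3}^2}{\sqrt{1+S}\,|v|}\le\inf\frac{\mathcal E_0}{\sigma_0}\le\frac{\|v\|_{4/3}^2}{\sqrt S\,|v|}.$$

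For example, take $v_i=i^{-p}$ with $3/4<p<1$. The baseline coefficient grows as $K^{1-p}$, while one suitable auxiliary task of equal norm and noise keeps the coefficient bounded. Theorem 3 and Proposition 4 are proved in Appendix C.

**Explaining Observation 1.** With equal noise, equal weights give $\mathcal R=\Phi/\|v\|_1$, which is below one if $\bar u\ne0$. In Equation 4, the first unit contributes $1$ to $\Phi$ and the others together contribute at most $1$. Meanwhile $\|v\|_1=1+n^{1/4}$.

**Explaining Observation 2.** Multiply Equation 5 by $D^{-1}$ and take the trace. This gives $\sum_a\lambda_a\mathcal E_a=\sum_i\omega_i$. By Cauchy–Schwarz,

$$\sum_a\lambda_a\mathcal E_a\ge\frac1{\sqrt{m+1}}\sum_a\lambda_a\sigma_a\|t_a\|_1 .$$

So at least one task has $\mathcal E_a\ge\sigma_a\|t_a\|_1/\sqrt{m+1}$. A gain that grows with the width is available to a designated main task, but never to all of a fixed number of tasks at once.

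**Explaining Observation 3.** Appendix D gives a family of ReLU teachers whose optimal weight diverges with $K$.

## 4 Discussion and Future Work

With trained readouts, each hidden unit acquires its own learning rate, set by all the tasks that use it. For homogeneous nonlinear activations, the largest benefit of one comparable auxiliary task is then of order $K^{1/4}$. Since the error decays as $\tau^{-1/2}$, this saves a factor of order $\sqrt K$ in the number of samples needed to reach a very small error.

The limits are taken in the order $N\to\infty$, $\tau\to\infty$, $K\to\infty$. We do not bound the time needed to reach the asymptotic regime as a function of $K$, and we do not prove convergence from random initialization. The lower bounds concern Equation 1 with constant hyperparameters. They do not apply to learning-rate schedules or iterate averaging.

For ReLU with unrestricted weights and fixed $S\ge1$, we determine the leading constant of $\mathcal R^*$ only within a factor $1+\sqrt2$. Linear networks with $K>1$ have a larger symmetry group and are not covered. Activations with no rescaling symmetry, and students wider than the teacher, also remain to be studied.

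# Appendix

## A Derivation of the error law

In Sections A.1–A.3, constants depend only on $g$, on the $t_a,\lambda_a,\sigma_a$, and on $L$ once it is introduced. They do not depend on $\mu$ or $\tau$ unless we say so. We write $t_{\cdot i}$ and $d_{\cdot i}$ for the vectors indexed by $a$.

### A.1 Expansion around the teacher

Write

$$h_i=s_i(h_i^*+\xi_i),\qquad \xi_i=\sum_{n\ne i}r_{in}h_n^*+\zeta_i,$$

where $\zeta\sim\mathcal N(0,\Omega)$ is independent of $h^*$. Let $\chi_i=s_i\psi_i=g'(h_i)\sum_a\lambda_a(t_{ai}+d_{ai})\Delta_a$. Equation 2 gives exactly

$$\begin{aligned}
\dot s_i&=-\mu s_i^{-1}\,\mathbb E[\chi_ih_i^*],\\
\dot r_{in}&=-\mu s_i^{-2}\big(\mathbb E[\chi_ih_n^*]-r_{in}\mathbb E[\chi_ih_i^*]\big),\\
\dot d_{ai}&=-\mu s_i^2\lambda_a\mathbb E[\Delta_ag(h_i^*+\xi_i)]-\mu s_i^{-2}(t_{ai}+d_{ai})\,\mathbb E[\chi_ih_i^*],\\
\dot Z_{ik}&=-\mu\frac{s_k}{s_i}\mathbb E[\chi_i\zeta_k]-\mu\frac{s_i}{s_k}\mathbb E[\chi_k\zeta_i]+\mu^2\mathcal N_{ik}.
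\end{aligned}\tag{7}$$

Suppose $\delta\le1$. The variable $\xi_i$ is independent of $h_i^*$ and has variance at most $\delta^2$. Hence the event $\mathcal B$ that $|h_i^*|\le|\xi_i|$ for some $i$ has probability $O(\delta)$. Outside $\mathcal B$,

$$g'(h_i)=g'(h_i^*),\qquad g(h_i^*+\xi_i)=g(h_i^*)+g'(h_i^*)\xi_i .$$

Both $\xi_i$ and $\Delta_a$ have $L^4$ norm $O(\delta)$. By Hölder's inequality, their restrictions to $\mathcal B$ have $L^2$ norm $O(\delta^{5/4})$. Therefore, up to $L^2$ errors $O(\delta^{5/4})$,

$$\Delta_a=\Delta_a^\parallel+\Delta_a^\perp,\qquad \chi_i=g'(h_i^*)\sum_a\lambda_at_{ai}(\Delta_a^\parallel+\Delta_a^\perp),$$

where

$$\Delta_a^\parallel=\sum_ig'(h_i^*)\Big(d_{ai}h_i^*+t_{ai}\sum_{n\ne i}r_{in}h_n^*\Big),\qquad \Delta_a^\perp=\sum_it_{ai}g'(h_i^*)\zeta_i .$$

The quadratic form $\ell(r,d)=\frac12\sum_a\lambda_a\mathbb E(\Delta_a^\parallel)^2$ is positive definite. This is immediate for $K=1$. For $\nu>0$, suppose $\ell=0$. On each orthant, $\Delta_a^\parallel$ is then a linear form that vanishes identically. Subtract the forms for two orthants that differ only in coordinate $i$. Since $\gamma_+\ne\gamma_-$, the $i$th bracket above is zero. Thus $d=0$ and $v_ir_{in}=0$, so $r=0$.

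We have $\mathbb E[\Delta_a^\perp\mid h^*]=0$, and $\mathbb E[g'(h_i^*)g'(h_k^*)]$ equals $J$ for $i=k$ and $J(1-\nu)$ otherwise. It follows that

$$\begin{aligned}
\mathbb E[\chi_ih_n^*]&=\partial_{r_{in}}\ell+O(\delta^{5/4})\quad(n\ne i),\\
\mathbb E[\chi_ih_i^*]&=t_{\cdot i}\cdot\nabla_{d_{\cdot i}}\ell+O(\delta^{5/4}),\\
\lambda_a\mathbb E[\Delta_ag(h_i^*+\xi_i)]&=\partial_{d_{ai}}\ell+O(\delta^{5/4}),\\
\mathbb E[\chi\zeta^T]&=JH\Omega+O(\delta^{9/4}),\\
s_is_k\,\mathcal N_{ik}&=J\Sigma_{ik}+O(\delta),\\
\epsilon_a&=J\operatorname{tr}(P_a\Omega)+O(|r|^2+|d|^2+\delta^{9/4}).
\end{aligned}\tag{8}$$

### A.2 Growth of the hidden units

The quantity differentiated in Equation 3 is

$$B_i=s_i^2\Big(1+\sum_{n\ne i}r_{in}^2+\Omega_{ii}\Big)-\frac{|t_{\cdot i}+d_{\cdot i}|^2}{s_i^2}.$$

Define $q_i>0$ by $q_i-|t_{\cdot i}|^2/q_i=B_i$. The left side is increasing in $q_i$. For small $\delta$, its values at $(1\pm C\delta)s_i^2$ bracket $B_i$. So $q_i=(1+O(\delta))s_i^2$ whenever $\delta\le\delta_1$, for a constant $\delta_1>0$. Equations 3 and 8 then give

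$$\frac d{d\tau}q_i^2=\frac{2\mu^2J\omega_i^2\,(1+O(\delta))}{1+|t_{\cdot i}|^2/q_i^2}. \tag{9}$$

Decrease $\delta_1$ so that both factors $1+O(\delta)$ lie in $[1/2,2]$. Then $q_i$ is increasing. If all $s_i(0)\in[1/L,L]$, it follows that, for as long as $\delta\le\delta_1$,

$$s_i^2\asymp\theta(\tau):=\sqrt{1+\mu^2\tau}. \tag{10}$$

### A.3 Stability and rates

Let $M_i=s_i^2I+s_i^{-2}t_{\cdot i}t_{\cdot i}^T$. By Equations 7, 8 and 10,

$$\frac{\dot s_i}{s_i}=O\Big(\frac{\mu\delta}\theta\Big),\qquad s_i^2\dot r_{in}=-\mu\,\partial_{r_{in}}\ell+O(\mu\delta^{5/4}),\qquad M_i^{-1}\dot d_{\cdot i}=-\mu\nabla_{d_{\cdot i}}\ell+O(\mu\delta^{5/4}).$$

Introduce

$$V_r=\sum_{i\ne n}s_i^2r_{in}^2\asymp\theta|r|^2,\qquad V_d=\sum_id_{\cdot i}^TM_i^{-1}d_{\cdot i}\asymp\frac{|d|^2}\theta,\qquad V_Z=\operatorname{tr}Z\asymp\theta\operatorname{tr}\Omega .$$

Since $\pm\dot M_i\preceq2|\dot s_i/s_i|M_i$, differentiating the factors $s_i^2$ and $M_i^{-1}$ contributes only $O(\mu\delta^3)$. Hence

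$$\begin{aligned}
\dot V_r&=-2\mu\,r\cdot\nabla_r\ell+O(\mu\delta^{9/4}),\\
\dot V_d&=-2\mu\,d\cdot\nabla_d\ell+O(\mu\delta^{9/4}),\\
\dot V_Z&=-2\mu J\operatorname{tr}(H\Omega)+O(\mu\delta^{9/4}+\mu^2/\theta).
\end{aligned}$$

Let $V=V_r+V_d+V_Z$. Both $\ell$ and $H$ are positive definite. So there is $\delta_2\in(0,\delta_1]$ such that, while $\delta\le\delta_2$,

$$\dot V\le-c\mu\delta^2+C\mu^2/\theta, \tag{11}$$

$$\dot V_r+\dot V_d\le-c\mu(|r|^2+|d|^2)+C\mu\delta^{9/4}, \tag{12}$$

$$\dot V_d\le-c\mu|d|^2+C\mu(|r|^2+\delta^{9/4}). \tag{13}$$

**Comparison lemma.** *Let $0\le k\le3$, $A\geq0$ and $3\mu\le c\,\theta(\tau_0)$. Suppose $y\ge0$ satisfies $\dot y\le-c\mu\theta^{\pm1}(y-A\theta^{-k})$ on an interval starting at $\tau_0$, with either sign. Then $y\theta^k\le\max\{2A,\ y(\tau_0)\theta(\tau_0)^k\}$ on that interval.*

*Proof.* We have $k\dot\theta/\theta=k\mu^2/(2\theta^2)\le c\mu\theta^{\pm1}/2$. So $w=y\theta^k$ satisfies $\dot w\le c\mu\theta^{\pm1}(A-w/2)$. ∎

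Suppose that $\delta\le\delta_2$ on an interval starting at $\tau_0$, and that $\mu/\theta(\tau_0)$ is small enough for the applications of the lemma below. Since $V\le C\theta\delta^2$, Equation 11 gives $\dot V\le-c\mu\theta^{-1}(V-C\mu)$. Thus

$$V\le\bar V:=\max\{V(\tau_0),C\mu\},\qquad |r|^2+\operatorname{tr}\Omega\le C\bar V/\theta .$$

Substitute this into Equation 13. Using $\delta^{9/4}\le\delta_2^{1/4}\delta^2$ with $\delta_2$ small, we get $\dot V_d\le-c\mu\theta(V_d-C\bar V\theta^{-2})$. The lemma with $k=2$ bounds $V_d$, and therefore

$$\delta^2\le C\bar V\,\theta(\tau_0)^2/\theta. \tag{14}$$

**Proof of (ii).** Take $\tau_0=0$. While $\delta\le\delta_2$, Equation 14 gives $\delta^2\le C(\delta(0)^2+\mu)/\theta$. For small $\delta_0$ and $\mu_0$, this keeps $\delta$ below $\delta_2/2$. Equation 10 keeps each $s_i$ away from zero. By continuity these bounds hold throughout the solution, and $\delta\to0$. ∎

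Now consider any well-converging solution, with any $\mu$. Shift the origin of time so that $\delta\le\delta_1$ always, choose $L$ accordingly, and take $\tau_0$ large. From here on, constants may depend on $\mu$ and $\tau_0$ and on the state at $\tau_0$.

Equation 14 shows that $\delta^2=O(\theta^{-1})$. Equation 12 then gives

$$\dot V_r+\dot V_d\le-c\mu\theta^{-1}\big(V_r+V_d-C\theta^{-1/8}\big),$$

so $|r|^2=O(\theta^{-9/8})$ by the lemma. Next, Equation 13 gives $\dot V_d\le-c\mu\theta(V_d-C\theta^{-17/8})$, so $|d|^2=O(\theta^{-9/8})$. In summary,

$$|r|^2+|d|^2+\delta^{9/4}=O(\tau^{-9/16}),\qquad Z=O(1). \tag{15}$$

### A.4 The limiting covariance

Since $\delta\to0$ and $q_i\to\infty$, Equation 9 gives $s_i^2\sim\mu\omega_i\sqrt{2J\tau}$. Put $\tilde H=D^{1/2}HD^{1/2}$ and $\tilde\Sigma=D^{1/2}\Sigma D^{1/2}$. By Equations 8 and 15, the last line of Equation 7 becomes

$$\dot Z=\sqrt{\frac J{2\tau}}\,\Big(\mu\tilde\Sigma-\tilde HZ-Z\tilde H+o(1)\Big).$$

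In the time variable $\sqrt{2J\tau}$, this is a stable linear equation with a vanishing perturbation. So $Z\to Z_\infty$, where $\tilde HZ_\infty+Z_\infty\tilde H=\mu\tilde\Sigma$.

The matrix $(2/\mu)D^{1/2}Z_\infty D^{1/2}$ solves Equation 5, and so equals $X$. It follows that $\sqrt{8J\tau}\,\Omega\to X$. The last line of Equation 8, together with Equation 15, proves (i). ∎

### A.5 From the differential equations to SGD

We use the usual martingale argument (Goldt et al., 2019; Ben Arous et al., 2022), with compactness in place of a Lipschitz condition.

Let $\hat\psi$ be $\psi$ with $\Delta_a$ replaced by $\Delta_a-\sigma_az_a$. One step changes $R$, $Q$ and $b_a$ by, respectively,

$$-\frac\mu N\hat\psi h^{*T},\qquad -\frac\mu N(\hat\psi h^T+h\hat\psi^T)+\frac{\mu^2|x|^2}{N^2}\hat\psi\hat\psi^T,\qquad -\frac{\mu\lambda_a}N(\Delta_a-\sigma_az_a)g(h).$$

On bounded sets, the conditional mean of this increment is $N^{-1}$ times the right side of Equation 2, up to $O(N^{-3/2})$. Its conditional second moment is $O(N^{-2})$. By dominated convergence, the right side of Equation 2 and the errors $\epsilon_a$ are continuous where all $Q_{ii}>0$.

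Fix a horizon $\tau$. By the proof of (ii), all solutions from the given initial point stay in a common compact subset of this region up to time $\tau$. Stop SGD when it leaves a small neighborhood of that set. By Doob's inequality, the stopped process is a uniformly Lipschitz path plus a remainder that tends to zero uniformly in probability.

The processes are therefore tight, and every limit solves Equation 2 until it is stopped. Such a solution stays in the compact set, so it is not stopped. This also shows that solutions exist for all times.

Under the hypothesis of (ii) we can take $\tau_0=0$. All estimates in Sections A.3 and A.4 are then uniform over solutions from the given initial point. This proves (iii). ∎

## B The limit of weighting

### B.1 The lower bound

Let $f_i^2=\sum_at_{ai}^2/\sigma_a^2$, so that $\sigma_0\Phi=\sum_iv_i^2/f_i$. With inverse-variance weights, $H=\Sigma$ and $\omega_i=f_i$. Then $X=D$ solves Equation 5, and $\mathcal E_0=\sigma_0\Phi$.

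For general weights, let $Y=X^{-1}$. Equation 5 becomes $YDH+HDY=2YD\Sigma DY$. Fix $i$ and put $y=DYe_i$, so that $\omega_iy_i=Y_{ii}>0$. The $(i,i)$ entry of this equation reads $y^THe_i=y^T\Sigma y$. With $p_a=t_a\cdot y$, this is

$$\nu\sum_j\omega_j^2y_j^2=\nu y_i\sum_a\lambda_at_{ai}^2+(1-\nu)\sum_a\big(\lambda_at_{ai}p_a-\lambda_a^2\sigma_a^2p_a^2\big).$$

The left side is at least $\nu Y_{ii}^2$. Cauchy–Schwarz gives $\sum_a\lambda_at_{ai}^2\le\omega_if_i$. Each term of the last sum is at most $t_{ai}^2/(4\sigma_a^2)$. Hence

$$\nu Y_{ii}^2\le\nu f_iY_{ii}+\frac{1-\nu}4f_i^2,\qquad\text{which implies}\qquad Y_{ii}\le\frac{f_i}2\big(1+\nu^{-1/2}\big).$$

A positive definite matrix satisfies $X_{ii}\ge1/Y_{ii}$. Since $P_0\succeq\nu\operatorname{diag}(v_i^2)$, we conclude that

$$\mathcal E_0\ge\nu\sum_iv_i^2X_{ii}\ge c_\nu\sum_i\frac{v_i^2}{f_i}.\qquad∎$$

### B.2 Sharpness

For $\nu=1$, inverse-variance weights attain the bound. Let $0<\nu<1$ and $\kappa=\sqrt\nu$, and set all noise levels to one.

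Take $k$ groups of hidden units, each with one principal unit and $n$ helper units. Let $e_j$ be the coordinate vector of the $j$th principal unit, and let $e_j'$ be the unit vector that is constant on its helpers. For $\varepsilon>0$, use the following tasks:

| Task | Readout | Weight |
|---|---|---|
| main | $\varepsilon\sum_je_j$ | $\varepsilon$ |
| one for each $j$ | $e_j+e_j'$ | $1$ |
| one for each $j$ | $\sqrt{\kappa/\varepsilon}\;e_j'$ | $\varepsilon$ |

The main readout vanishes on the helpers. This is harmless: every unit is used by some auxiliary task, so $\mathcal E_0$ and $\Phi$ are continuous in $v$, and a small perturbation removes the zeros. We have $\Phi=k\varepsilon^2/\sqrt{1+\varepsilon^2}$.

Choose an orthonormal basis of $\mathbb R^k$ that contains the constant unit vector. Each basis vector $\phi$ gives a plane spanned by $\sum_j\phi_je_j$ and $\sum_j\phi_je_j'$. These planes are invariant under $D$, $H$, $\Sigma$ and $P_0$, and $P_0$ vanishes on their orthogonal complement. Let $\bar\nu=1-\nu+\nu/n$. On each plane,

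$$P_0=\begin{pmatrix}\pi&0\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}1+\varepsilon\pi&1-\nu\\1-\nu&(1+\kappa)\bar\nu\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1+\varepsilon^2\pi&1-\nu\\1-\nu&(1+\kappa\varepsilon)\bar\nu\end{pmatrix},$$

and $D=\operatorname{diag}(D_1,D_2)$, with $D_1=(1+\varepsilon^4)^{-1/2}$ and $D_2=\sqrt{n/(1+\kappa\varepsilon)}$. Here $\pi=\varepsilon^2(\nu+(1-\nu)k)$ on the constant plane, and $\pi=\varepsilon^2\nu$ on the other $k-1$ planes.

For $2\times2$ matrices, $AX+XA^T=2G$ is solved by

$$X=\frac{(\det A)\,G+\bar AG\bar A^T}{\operatorname{tr}A\,\det A},\qquad \bar A=(\operatorname{tr}A)I-A,$$

as one checks from $A\bar A=(\det A)I$. Taking $A=DH$, $G=D\Sigma D$ and $w=(H_{22},-H_{12})^T$ gives

$$X_{11}=\frac{D_1^2\,\Sigma_{11}\det H+D_1D_2\,w^T\Sigma w}{(D_1H_{11}+D_2H_{22})\det H}.$$

Let $k\to\infty$, then $\varepsilon\to0$, and then $n\to\infty$. On the constant plane, $X_{11}\to\varepsilon D_1$ in the first limit, and this vanishes in the second. On the other planes, the iterated limit of $X_{11}$ is that of $w^T\Sigma w/(H_{22}\det H)$, namely

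$$\frac{\nu+(1-\nu)\big(\frac\kappa{1+\kappa}\big)^2}{\nu+(1-\nu)\frac\kappa{1+\kappa}}=\frac{2\kappa}{1+\kappa}.$$

Since $\mathcal E_0$ is the sum of $\pi X_{11}$ over the planes, $\mathcal E_0/\Phi\to2\nu\kappa/(1+\kappa)=c_\nu$. This completes the proof of Theorem 2. ∎

## C The limit of the gain

By Theorem 2, it suffices to estimate $\Phi$ subject to $|\bar u|^2=S|v|^2$. Any nonnegative profile $\bar u$ satisfying this constraint is realized by the single task $u=\bar u/\sqrt S$ with $\sigma_1=\sigma_0/\sqrt S$. This task has $|u|=|v|$.

### C.1 The lower bound

Each denominator in $\Phi$ is at most $\sqrt{1+S}\,|v|$, so $|v|\le\sqrt{1+S}\,\Phi$. Hence

$$\|\bar u\|_1\le\sqrt{KS}\,|v|\le\Xi^2\Phi .$$

By Cauchy–Schwarz,

$$\|v\|_1^2\le\Phi\sum_i\sqrt{v_i^2+\bar u_i^2}\le\Phi\big(\|v\|_1+\Xi^2\Phi\big).$$

The ratio $y=\|v\|_1/\Phi$ therefore satisfies $y^2\le y+\Xi^2$, so $y\le1+\Xi$. With Theorem 2, this gives $\mathcal R\ge c_\nu/(1+\Xi)$.

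### C.2 The construction

Let $n=K-1$, $S_2=\min\{S,(1+S)/2\}$ and $S_1=S-S_2$. Take

$$v_1=1,\quad \bar u_1^2=S_1|v|^2,\qquad v_i=n^{-3/4}\Big(\frac{S_2}{1+S_1}\Big)^{1/4},\quad \bar u_i^2=\frac{S_2|v|^2}n\quad(i\ge2).$$

Since $|v|\ge1$, the first unit contributes at most $(1+S_1)^{-1/2}$ to $\Phi$. The same bound holds for all the remaining units together. Also $\|v\|_1\ge(nS_2/(1+S_1))^{1/4}$. Thus

$$\frac\Phi{\|v\|_1}\le\frac2{\big(n(1+S_1)S_2\big)^{1/4}}. \tag{16}$$

We have $(1+S_1)S_2\ge S(1+S)/4$ and $n\ge K/2$, so the right side is at most $2^{7/4}/\Xi$. The left side is also at most $1$. Finally,

$$\min\{1,\ 2^{7/4}/\Xi\}\le\frac{1+2^{7/4}}{1+\Xi}\le\frac5{1+\Xi}.$$

### C.3 A prescribed main task

Hölder's inequality gives $\sum_i|v_i|^{4/3}\le\Phi^{2/3}\big(\sum_i(v_i^2+\bar u_i^2)\big)^{1/3}$. Equivalently,

$$\Phi\ge\frac{\|v\|_{4/3}^2}{\sqrt{1+S}\,|v|}. \tag{17}$$

Conversely, choose $\bar u_i=\sqrt S\,|v|\,\big(|v_i|/\|v\|_{4/3}\big)^{2/3}$. This profile has strength $S$, and

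$$\Phi\le\sum_i\frac{v_i^2}{\bar u_i}=\frac{\|v\|_{4/3}^2}{\sqrt S\,|v|}.$$

Together with Theorem 2, these bounds prove Proposition 4. ∎

### C.4 The leading constant

For $S\ge1$ we have $(1+S_1)S_2=(1+S)^2/4$, so Equation 16 gives the upper bound in Equation 6.

For the lower bound, normalize $\|v\|_{4/3}=1$. Call an entry large if $|v_i|>K^{-3/8}$, and let $y$ be the sum of $|v_i|^{4/3}$ over the large entries. The large entries have $\ell^1$ norm at most $K^{1/8}$ and $\ell^2$ norm at most $y^{3/4}$. The other entries have $\ell^1$ norm at most $K^{1/4}(1-y)^{3/4}$ and $\ell^2$ norm at most $K^{-1/8}$. Therefore

$$\|v\|_1|v|\le K^{1/4}\big((1-y)^{3/4}+K^{-1/8}\big)\big(y^{3/4}+K^{-1/8}\big)\le K^{1/4}\big(8^{-1/2}+3K^{-1/8}\big).$$

Combining this with Equation 17 proves Equation 6, and completes the proof of Theorem 3. ∎

## D An unbounded optimal weight

Take ReLU, equal noise, $\alpha=1$ and even $K$. Let $v$ and $u$ be orthogonal, with all entries $\pm K^{-1/2}$. Then $D=\sigma^{-1}\sqrt{K/(1+\beta^2)}\,I$, and $P_0$ and $P_1$ commute.

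The joint eigenvalues of $2KP_0$ and $2KP_1$ are $(K+1,1)$, $(1,K+1)$ and $(1,1)$, the last with multiplicity $K-2$. Solving Equation 5 in the common eigenbasis gives

$$\mathcal R_K(\beta)=\frac1{2K\sqrt{1+\beta^2}}\left[(K+1)\frac{K+1+\beta^2}{K+1+\beta}+\frac{1+(K+1)\beta^2}{1+(K+1)\beta}+(K-2)\frac{1+\beta^2}{1+\beta}\right].$$

This function tends to $1$ as $\beta\to0$ and as $\beta\to\infty$, and it equals $1/\sqrt2$ at $\beta=1$. So it attains its minimum. As $K\to\infty$, it converges uniformly on bounded intervals to

$$\mathcal R_\infty(\beta)=\frac{2+\beta+\beta^2}{2(1+\beta)\sqrt{1+\beta^2}}.$$

We have $\mathcal R_\infty>1/2$ everywhere, because

$$(2+\beta+\beta^2)^2-(1+\beta)^2(1+\beta^2)=3\beta^2+2\beta+3>0,$$

while $\mathcal R_\infty(\beta)\to1/2$ as $\beta\to\infty$. Hence, for large $K$, no minimizer of $\mathcal R_K$ lies in any given bounded interval. This proves Observation 3. ∎
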